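\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\wh}{\widehat{\mathbf{w}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eo}{\epsilon_{\mathrm{opt}}}
\newcommand{\ep}{\epsilon_{\mathrm{prior}}}
\newcommand{\dd}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{Passive Learning with Target Risk:\\ A Proof from One Pointwise Inequality}
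\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahdavi and Jin showed that a learner who knows a feasible target risk can reach it, up to a constant factor and with high probability, from a logarithmic number of examples, provided that the loss is smooth and the risk is strongly convex. We give a short proof of this theorem for their algorithm, ClippedSGD, with their constants. The proof rests on a deterministic inequality: the exponential of the change in squared distance during one update is bounded by an affine function of the loss. Markov's inequality and an induction over the stages then give the theorem. No bias--variance decomposition, Bernstein inequality or peeling argument is needed. The proof covers minimizers on the boundary of the domain. It also shows that, with a larger step size, both the clipping and the dependence on the dimension can be removed.
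\end{abstract}

The subject of this paper is the main theorem on sample complexity in Mahdavi's thesis \cite[Theorem~3.2]{thesis}, which first appeared in joint work with Jin \cite{mj}. It states that ClippedSGD converges geometrically, with high probability, down to the level of a target risk supplied in advance. We prove it from first principles. Apart from elementary properties of convex functions and projections, the only tool is Markov's inequality.

Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:idea} explains the idea. The algorithm and the theorem are stated in Section~\ref{sec:algorithm}. Section~\ref{sec:analysis} derives the theorem from a single lemma, which is proved in Section~\ref{sec:proofs} together with two side results. Section~\ref{sec:summary} is a summary and Section~\ref{sec:notes} discusses earlier work. The whole proof of the theorem consists of Sections~\ref{sec:analysis} and~\ref{sec:lemma}.

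\section{Setup and Motivation}\label{sec:setup}

We work in the setting of \cite[Chapter~3]{thesis}. Examples $(\x,y)$ are drawn independently from an unknown distribution, with $\x\in\R^d$ and $\|\x\|\le1$, where $\|\cdot\|$ is the Euclidean norm. The hypothesis class is $\cH=\{\w\in\R^d:\|\w\|\le R\}$. For every label $y$, the loss $\ell(\cdot,y):\R\to[0,\infty)$ is convex and $\beta$-smooth, meaning that its derivative is $\beta$-Lipschitz. Each example therefore defines a non-negative, convex and $\beta$-smooth function
\[
f(\w)=\ell(\dd{\w}{\x},y)
\]
on $\R^d$. These three properties of $f$ are all that we use.

The risk $\cL(\w)=\E[f(\w)]$ is assumed to be finite and $\alpha$-strongly convex on $\cH$. It inherits $\beta$-smoothness, so $\kappa=\beta/\alpha\ge1$. Let $\w_*$ minimize $\cL$ over $\cH$ and let $\eo=\cL(\w_*)$. Strong convexity enters through its standard consequence
\begin{equation}\label{eq:growth}
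\cL(\w)-\eo\ge\frac{\alpha}{2}\|\w-\w_*\|^2\qquad(\w\in\cH).
\end{equation}
Indeed, for $\theta\in(0,1)$ we have
$0\le\cL(\w_*+\theta(\w-\w_*))-\eo\le\theta(\cL(\w)-\eo)-\frac\alpha2\theta(1-\theta)\|\w-\w_*\|^2$,
and we may divide by $\theta$ and let $\theta\to0$.

The learner is given a target risk $\ep>0$ with $\ep\ge\eo$ and must output, with probability at least $1-\delta$, a hypothesis of risk $O(\ep)$. The losses and their gradients may be unbounded. The difficulty is to obtain a sample size that is nevertheless logarithmic in both $1/\ep$ and $1/\delta$.

\section{The Price of Separating Bias and Variance}\label{sec:idea}

A clipped gradient is bounded but biased. The analysis in \cite{thesis,mj} accordingly splits its error into two parts. The bias is estimated with a lemma on clipped random variables from \cite{hk}. That lemma requires the mean gradient to lie below half the clipping level, which is checked using $\nabla\cL(\w_*)=0$. The centered part is handled by Bernstein's inequality for martingales. Since its variance bound is random, the proof peels over dyadic ranges of $\sum_t\|\w_k^t-\w_*\|^2$. It then distinguishes two cases, and in one of them cancels this sum by strong convexity.

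We never center the clipped gradient or compute its mean. Instead we look at the actual change in squared distance caused by an update $\w\mapsto\w^+$ with step size $\eta$,
\begin{equation}\label{eq:X}
X=\frac{\|\w^+-\w_*\|^2-\|\w-\w_*\|^2}{2\eta}.
\end{equation}
If $\g=\nabla f(\w)$ and $B$ is a suitable scale, then $B(e^{X/B}-1)$ exceeds $\dd{\g}{\w_*-\w}$ by at most three errors. They come from the clipping, the finite step and the curvature of the exponential. Each is at most a small multiple of $\|\g\|^2$, and hence of $f(\w)$. The result is an inequality
\[
e^{X/B}\le1+\frac{f(\w_*)-(1-2/\xi)f(\w)}{B}
\]
that holds for \emph{every} example, where $\xi$ is the clipping parameter. On the right, taking the expectation just replaces $f$ by $\cL$. On the left, the product over a stage telescopes.

\section{The ClippedSGD Algorithm}\label{sec:algorithm}

\subsection{The Algorithm Description}

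Algorithm~\ref{alg} is the method of \cite{thesis,mj}. It runs $m$ stages of $T_1$ examples each, and confines stage $k$ to a ball of radius $\Delta_k$ around the output of the previous stage. We write $\Pi_\cK$ for the Euclidean projection onto $\cK$. Clipping acts on each coordinate:
\[
[\clip(\gamma,\g)]_i=\sign(g_i)\min(\gamma,|g_i|).
\]

\begin{algorithm}[ht]
\caption{ClippedSGD}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta$, $T_1$, $m$, $\ep$, $\xi$, $\varepsilon$, $\rho$
\STATE \textbf{Initialize:} $\wh_1=\mathbf 0$ and $\Delta_1=R$
\FOR{$k=1,\dots,m$}
\STATE $\cH_k=\{\w\in\cH:\|\w-\wh_k\|\le\Delta_k\}$, \quad $\gamma_k=2\xi\beta\Delta_k$, \quad $\w_k^1=\wh_k$
\FOR{$t=1,\dots,T_1$}
\STATE Draw a fresh example, with loss function $f_k^t$
\STATE $\w_k^{t+1}=\Pi_{\cH_k}\big(\w_k^t-\eta\clip(\gamma_k,\nabla f_k^t(\w_k^t))\big)$
\ENDFOR
\STATE $\wh_{k+1}=\frac1{T_1}\sum_{t=1}^{T_1}\w_k^t$, \quad $\Delta_{k+1}^2=\varepsilon\Delta_k^2+\rho\,\ep$
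\ENDFOR
\end{algorithmic}
\end{algorithm}

We have named the coefficient $\rho$ because the source uses two values for it. In terms of the accuracy parameter $\tau$ below, its proof works with $\rho=2\tau/\beta$, whereas its description of the algorithm has $\rho=\tau$. We return to this in Remark~\ref{rem:rho}.

\subsection{Main Result on Sample Complexity}

\begin{theorem}[Convergence Rate]\label{thm:main}
In the setting of Section~\ref{sec:setup}, let $\varepsilon,\tau,\delta\in(0,1)$ and $m\ge1$, and set
\[
\xi=\frac{4\beta}{\alpha\tau},\qquad
T_1=\left\lceil4\max\left\{\frac{\xi^3\beta d+2\xi\beta\sqrt d}{\varepsilon\alpha}\ln\frac{ms}{\delta},\ \frac{16\xi^2\beta^2}{\alpha^2\varepsilon^2}\right\}\right\rceil,\qquad
\eta=\frac1{2\xi\beta\sqrt{T_1}},
\]
where $s=\lceil\log_2(\xi\beta R^2/\ep)\rceil$ is positive, as it must be for $T_1$ to be defined. Let $\rho=2\tau/\beta$, or more generally $2\tau/\beta\le\rho\le2\tau/\alpha$. Then, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
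\begin{equation}\label{eq:main}
\cL(\wh_{m+1})\le\eo+\frac\alpha2\left(R^2\varepsilon^m+\frac{\rho\,\ep}{1-\varepsilon}\right)
\le\frac{\beta R^2}{2}\varepsilon^m+\left(1+\frac{\tau}{1-\varepsilon}\right)\ep.
\end{equation}
\end{theorem}

The last expression in \eqref{eq:main} is the bound of \cite[Theorem~3.2]{thesis}. For $\rho=2\tau/\beta$, the middle expression improves both of its error terms by a factor $\kappa$. Taking $m=\max\{1,\lceil\log_{1/\varepsilon}(\beta R^2/\ep)\rceil\}$ gives risk $O(\ep)$ from $mT_1$ examples. With the other parameters fixed, this is the sample complexity $O(d\log(1/\ep))$ stated there, in which the factor $\ln(ms/\delta)$ of $T_1$ is suppressed.

\begin{remark}\label{rem:rho}
Theorem~\ref{thm:main} covers the value $\rho=\tau$ whenever $\alpha\le2\le\beta$. This can always be arranged by decreasing $\alpha$ and increasing $\beta$ before setting the parameters. Some normalization is necessary for that value, since the rule is not invariant under rescaling of the loss. Section~\ref{sec:counter} gives an example with $\rho=\tau$ and large $\alpha=\beta$ in which the bound fails.
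\end{remark}

The same argument yields a better sample size if the parameters may be changed.

\begin{corollary}[Sample Complexity without Clipping]\label{cor}
Let $\varepsilon,\tau,\delta\in(0,1)$. Run Algorithm~\ref{alg} with unclipped gradients and
\[
\eta=\frac{\tau}{8\beta},\qquad\rho=\frac{2\tau}{\alpha},\qquad
T_1\ge\frac{16\kappa}{\tau\varepsilon}\left(1+8\ln\frac m\delta\right).
\]
Then \eqref{eq:main} holds with probability at least $1-\delta$.
\end{corollary}

Thus the factor $d\kappa^4$ in the stage length of Theorem~\ref{thm:main} can be replaced by $\kappa$.

\section{Analysis of Sample Complexity}\label{sec:analysis}

We first state a bound for one stage and deduce Theorem~\ref{thm:main} from it.

\begin{theorem}\label{thm:stage}
Let $\xi\ge4$, $0<\eta\le1/(2\xi\beta)$ and $\delta\in(0,1)$. Condition on the examples preceding stage $k$ and suppose that $\|\wh_k-\w_*\|\le\Delta_k$. Put $B=8\xi\beta\sqrt d\,\Delta_k^2$. Then, with probability at least $1-\delta$,
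\begin{equation}\label{eq:stage}
\cL(\wh_{k+1})-\eo\le\frac4\xi\eo+\frac{\Delta_k^2}{\eta T_1}+\frac{2B}{T_1}\ln\frac1\delta.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call stage $k$ \emph{good} if $\cL(\wh_{k+1})-\eo\le\frac\alpha2\Delta_{k+1}^2$. If all stages before $k$ are good, then $\|\wh_k-\w_*\|\le\Delta_k$. This follows from \eqref{eq:growth} when $k>1$ and from $\|\w_*\|\le R$ when $k=1$. Since $\xi=4\kappa/\tau\ge4$, we may apply Theorem~\ref{thm:stage} with $\delta/m$ in place of $\delta$. Using $\xi^2\ge16$, the definition of $T_1$ gives
\[
\sqrt{T_1}\ge\frac{8\xi\kappa}{\varepsilon}\qquad\text{and}\qquad T_1\ge\frac{64\xi\kappa\sqrt d}{\varepsilon}\ln\frac m\delta .
\]
Hence the right side of \eqref{eq:stage} is
\[
\frac{\alpha\tau}{\beta}\eo+\left(\frac{2\xi\beta}{\sqrt{T_1}}+\frac{16\xi\beta\sqrt d}{T_1}\ln\frac m\delta\right)\Delta_k^2
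\le\frac{\alpha\rho}{2}\ep+\left(\frac{\alpha\varepsilon}4+\frac{\alpha\varepsilon}4\right)\Delta_k^2
=\frac\alpha2\Delta_{k+1}^2 .
\]
So the probability that $k$ is the first stage that is not good is at most $\delta/m$, and with probability at least $1-\delta$ all stages are good. The first inequality of \eqref{eq:main} now follows from $\Delta_{m+1}^2\le R^2\varepsilon^m+\rho\ep/(1-\varepsilon)$. The second follows from $\eo\le\ep$, $\alpha\le\beta$ and $\alpha\rho\le2\tau$.
\end{proof}

Theorem~\ref{thm:stage} comes from the inequality announced in Section~\ref{sec:idea}. It involves no randomness and is proved in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:step}
Let $f:\R^d\to[0,\infty)$ be convex and $\beta$-smooth, and let $\xi,\Delta>0$. Let $\cK$ be a closed convex set of diameter at most $2\Delta$ containing $\w$ and $\w_*$. For $0<\eta\le1/(2\xi\beta)$, put
\[
\gamma=2\xi\beta\Delta,\qquad B=8\xi\beta\sqrt d\,\Delta^2,\qquad
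\w^+=\Pi_\cK\big(\w-\eta\clip(\gamma,\nabla f(\w))\big).
\]
Then the quantity $X$ in \eqref{eq:X} satisfies
\[
e^{X/B}\le1+\frac{f(\w_*)-(1-2/\xi)f(\w)}{B}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stage}]
Write $c=1-2/\xi\ge1/2$, and let $X_t$ be the quantity \eqref{eq:X} for the update $\w_k^t\mapsto\w_k^{t+1}$. Since $\w_*\in\cH_k$, Lemma~\ref{lem:step} applies with $\cK=\cH_k$ and $\Delta=\Delta_k$. Let $\E_t$ denote expectation given all examples before $f_k^t$. Then
\[
\E_t\big[e^{X_t/B}\big]\le1+\frac{\eo-c\,\cL(\w_k^t)}{B}\le\exp\left(\frac{\eo-c\,\cL(\w_k^t)}{B}\right).
\]
Conditioning successively, we obtain
\[
\E\exp\left(\frac1B\sum_{t=1}^{T_1}\big(X_t+c\,\cL(\w_k^t)-\eo\big)\right)\le1.
\]
By Markov's inequality, the sum is at most $B\ln(1/\delta)$ with probability at least $1-\delta$. The $X_t$ telescope, so $\sum_tX_t\ge-\Delta_k^2/(2\eta)$, and convexity gives $\sum_t\cL(\w_k^t)\ge T_1\cL(\wh_{k+1})$. On this event, therefore,
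\[
c\big(\cL(\wh_{k+1})-\eo\big)\le\frac2\xi\eo+\frac{\Delta_k^2}{2\eta T_1}+\frac B{T_1}\ln\frac1\delta .
\]
Dividing by $c\ge1/2$ gives \eqref{eq:stage}.
\end{proof}

\section{Proofs of Sample Complexity}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:step}}\label{sec:lemma}

Let $\g=\nabla f(\w)$, $\bv=\clip(\gamma,\g)$, $\bu=\w-\w_*$ and $\bu^+=\w^+-\w_*$, so that $\|\bu\|,\|\bu^+\|\le2\Delta$. Clipping gives $\|\bv\|\le\min\{\|\g\|,\gamma\sqrt d\}$. Since $|a|-\gamma\le a^2/(4\gamma)$ for every real $a$, it also gives $\|\g-\bv\|\le\sum_i|g_i-v_i|\le\|\g\|^2/(4\gamma)$.

The projection is non-expansive, so $\|\bu^+\|\le\|\bu-\eta\bv\|$ and $\|\bu^+-\bu\|\le\eta\|\bv\|$. The first of these yields
\begin{equation}\label{eq:first}
X\le-\dd{\bv}{\bu}+\frac\eta2\|\bv\|^2
\le-\dd{\g}{\bu}+\left(\frac{2\Delta}{4\gamma}+\frac\eta2\right)\|\g\|^2
\le-\dd{\g}{\bu}+\frac{\|\g\|^2}{2\xi\beta}.
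\end{equation}
The second yields $|X|=|\dd{\bu^+-\bu}{\bu^++\bu}|/(2\eta)\le2\Delta\|\bv\|$, whence
\begin{equation}\label{eq:second}
|X|\le\frac B2\qquad\text{and}\qquad\frac{X^2}{B}\le\frac{\|\g\|^2}{2\xi\beta}.
\end{equation}
Now use $e^z\le1+z+z^2$ for $|z|\le1$, and then \eqref{eq:first} and \eqref{eq:second}:
\[
B\big(e^{X/B}-1\big)\le X+\frac{X^2}B\le-\dd{\g}{\bu}+\frac{\|\g\|^2}{\xi\beta}\le f(\w_*)-f(\w)+\frac2\xi f(\w).
\]
The last step uses convexity and the self-bounding property $\|\g\|^2\le2\beta f(\w)$. The latter holds because $0\le f(\w-\g/\beta)\le f(\w)-\|\g\|^2/(2\beta)$. \qed

\medskip
This completes the proof of Theorem~\ref{thm:main}. The next two subsections concern only the side results.

\subsection{Proof of Corollary~\ref{cor}}

Put $\xi=4/\tau$, so that $\eta=1/(2\xi\beta)$. We claim that Lemma~\ref{lem:step} holds for the unclipped update with $B=8\xi\beta\Delta^2$. With $\bv=\g$, the proofs of \eqref{eq:first} and of the second part of \eqref{eq:second} are unchanged. For the first part of \eqref{eq:second}, both squared distances in \eqref{eq:X} lie in $[0,4\Delta^2]$, so $|X|\le2\Delta^2/\eta=B/2$. This proves the claim.

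The proof of Theorem~\ref{thm:stage} then gives \eqref{eq:stage} with $B=8\xi\beta\Delta_k^2$. With $\delta/m$ in place of $\delta$, its right side is
\[
\tau\eo+\frac{8\beta}{\tau T_1}\left(1+8\ln\frac m\delta\right)\Delta_k^2\le\tau\ep+\frac{\alpha\varepsilon}2\Delta_k^2=\frac\alpha2\Delta_{k+1}^2.
\]
We conclude as in the proof of Theorem~\ref{thm:main}. \qed

\subsection{The Example of Remark~\ref{rem:rho}}\label{sec:counter}

Take $d=R=1$, $\x=1$ and $\ell(a,y)=\frac\beta2(a-y)^2$, so that $\alpha=\beta$. For $m\ge2$, let
\[
\varepsilon=\tau=\rho=\tfrac12,\qquad\delta=4^{-m},\qquad\ep=\beta2^{-m-1}.
\]
Then $\xi=8$ and $s=m+4$, and $T_1=O(m)$ does not depend on $\beta$. Put $M=32\sqrt{T_1}$. Let $y$ take each of the values $\pm M$ with probability $p=2^{-m-1}/M^2$, and let $y=0$ otherwise. Then $\cL(w)=\frac\beta2(w^2+2^{-m})$ and $\eo=\ep$. The final bound in \eqref{eq:main} would say that $\widehat w_{m+1}^{\,2}\le2^{1-m}$ with probability at least $1-4^{-m}$.

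Since $\Delta_m^2\ge\ep/2$, we can choose $\beta$ so large that $\Delta_m\ge M$. In stage $m$ the domain is then $[-1,1]$ and no gradient is clipped. As $\eta\beta=2/M$, the update is
\[
w\mapsto\Pi_{[-1,1]}\big((1-2/M)w+2y/M\big).
\]
Whatever happened earlier, the label $\pm M$ at step $T_1-1$ forces $w_m^{T_1}=\pm1$. The two resulting values of $\widehat w_{m+1}$ differ by $2/T_1$, so $|\widehat w_{m+1}|\ge1/T_1$ with probability at least $p$. For large $m$ we have $T_1^{-2}>2^{1-m}$ and $p>4^{-m}$, so the bound fails. \qed

\section{Summary}\label{sec:summary}

We have derived the guarantee for ClippedSGD from one inequality about a single update and one use of Markov's inequality per stage. Each assumption has a separate role. Smoothness and non-negativity bound the three errors of an update by the loss. Clipping, or for a larger step the projection alone, keeps the exponent bounded. Strong convexity and the target risk are used only between stages, to keep $\w_*$ inside the next domain.

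\section{Bibliographic Notes}\label{sec:notes}

The algorithm, the theorem and the induction over stages are due to Mahdavi and Jin \cite{mj,thesis}, and theirs is the only earlier proof of this theorem that we know. That proof uses $\nabla\cL(\w_*)=0$, and its stage bound \cite[Theorem~3.5]{thesis} assumes $\xi\ge16\kappa$, that is, $\tau\le1/4$. Neither restriction is needed here. Multistage methods for strongly convex stochastic optimization were studied earlier in \cite{jn,hazankale}.

Charging the squared gradient to the loss by the self-bounding property is the method of Srebro, Sridharan and Tewari \cite{sst}. Zhang and Zhou \cite{zz} used it to give a short proof of a dimension-free geometric rate down to $O(\eo)$, with stages of length $O(\kappa)$ and no knowledge of a target risk. Their result concerns a different algorithm and holds in expectation, and they leave high-probability bounds for future work. Lemma~\ref{lem:step} is an exponential version of the one-step inequality in these two papers. Theorem~\ref{thm:stage} and Corollary~\ref{cor} are high-probability counterparts of the bounds in \cite{zz}, although Corollary~\ref{cor} does use the target risk. Bounds in expectation can also be boosted by combining repeated runs \cite{ddxz}, but this changes the algorithm.

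High-probability analyses of truncated and clipped gradient methods include \cite{nazin,gorbunov,nen} and, more recently, \cite{jbl,nekrasova}. They rely on separate estimates for the bias and the variance of the modified gradient. The closest to our argument is that of Nguyen, Ene and Nguyen \cite{nen}, who apply the exponential moment method directly to a process containing the function gap and the change in distance. We use the same device. Their process also carries bias and variance corrections, which are bounded afterwards under the condition that the mean gradient is at most half the clipping level. Lemma~\ref{lem:step} removes the need for these corrections in the present setting.

The idea of bounding the exponential of a truncated quantity pointwise by a quadratic in the untruncated one comes from Catoni's mean estimator \cite{catoni}. The observation that projection limits the effect of heavy-tailed gradients also appears in \cite[Appendix~B.2]{llrw}. Our contribution is to apply Catoni's idea to the whole projected update, where self-bounding turns the quadratic into an affine function of the loss.

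\end{document}
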